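\documentclass{amsart}
\usepackage{amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\def\N{\mathbb{N}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\PML{\mathrm{PML}}
\def\wt{\widetilde}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Unknotting connected sums through hyperbolic knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every composite knot has a minimal unknotting set of crossings such that changing any non-empty proper subset gives a hyperbolic knot. The crossing arcs can be made to meet every decomposing sphere arbitrarily many times. Applebaum et al.\ obtained prime knots from single crossing changes, under several hypotheses on the summands and for an unknotting set that need not be minimal. We remove these hypotheses, and in particular prove their conjecture on 2-bridge summands. The result follows from a general theorem: among the $2^n$ knots determined by $n$ crossings of a diagram, one can keep any chosen collection and replace all the others by knots of arbitrarily high bridge distance. The replacement preserves the concordance class, the S-equivalence class, and the Vassiliev invariants up to any given order.
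\end{abstract}

\maketitle

\section{Introduction}

Crossing changes are the most basic way of passing between knots in $S^3$. Let $D$ be a diagram of an oriented knot $K$, and let $C$ be a set of crossings of $D$. For $S \subset C$, we write $K_S$ for the knot obtained by changing the crossings in $S$. The set $C$ is \emph{unknotting} if $K_C$ is the unknot $U$. The \emph{unknotting number} $u(K)$ is the least size of an unknotting set in any diagram of $K$, and an unknotting set of this size is \emph{minimal}. The \emph{crossing arc} of a crossing is the vertical segment joining its two strands.

\subsection{Unknotting connected sums.}
Let $K_1$ and $K_2$ be non-trivial knots. A \emph{decomposing sphere} for $K_1 \# K_2$ is a sphere that meets the knot transversely in two points and has a knotted arc on each side. Scharlemann~\cite{Sch-prime} proved that $u(K_1 \# K_2) \ge 2$. Brittenham and Hermiller~\cite{BH} have shown that the obvious inequality $u(K_1 \# K_2) \le u(K_1) + u(K_2)$ can be strict; see \cite{BH2, DKT} for further examples.

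Before this, Applebaum, Blackwell, Davies, Edlich, Juh\'asz, Lackenby, Toma\v{s}ev, and Zheng~\cite{ABD} had considered a strong form of additivity, according to which every unknotting set for $K_1 \# K_2$ has a crossing arc that can be moved off the decomposing sphere. They disproved it, and their main theorem \cite[Theorem~1.3]{ABD} gives a general source of counterexamples. It assumes the following:
\begin{itemize}
\item $K_1$ and $K_2$ are prime, and neither is a 2-bridge knot;
\item at least one of them has unknotting number greater than one;
\item each $K_i$ has a minimal unknotting set in which no single crossing change produces a knot $K_i \# J$ with $J \neq U$.
\end{itemize}
Its conclusion is that $K = K_1 \# K_2$ has an unknotting set $C$ of size $u(K_1) + u(K_2)$ for which $K_S$ is prime whenever $|S| = 1$. They conjectured that 2-bridge summands need not be excluded \cite[Section~4.1]{ABD}. We show that none of the three hypotheses is needed, and that a much stronger conclusion holds.

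\begin{restatable}{thm}{sums}\label{thm:sums}
Let $K = K_1 \# K_2$, where $K_1$ and $K_2$ are non-trivial knots. Let $n \ge u(K)$ and $N$ be positive integers. Then $K$ has a diagram with an unknotting set $C$ of size $n$ such that:
\begin{enumerate}
\item the $2^n - 2$ knots $K_S$ with $\emptyset \neq S \subsetneq C$ are hyperbolic and pairwise distinct;
\item each of them has genus, bridge number, bridge distance, and volume at least $N$;
\item the crossing arc of each crossing in $C$ meets every decomposing sphere for $K$ that is transverse to it in at least $N$ points.
\end{enumerate}
\end{restatable}

Bridge distance is recalled in Section~\ref{sec:background}. Hyperbolic knots are prime, so the case $n = u(K_1) + u(K_2)$ contains both the theorem and the conjecture of \cite{ABD}. The case $n = u(K)$ gives minimal unknotting sets, whether or not additivity holds for $K$. By (3), the strong form of additivity fails for \emph{every} composite knot, and by an arbitrarily large amount.

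\subsection{Choosing which knots change.}
Parts (1) and (2) have little to do with connected sums or with the unknot. They are instances of the following result, in which $c > 0$ is a universal constant.

\begin{restatable}{thm}{cube}\label{thm:cube}
Let $C$ be a non-empty set of crossings of a knot diagram $D$. There is an integer $b_0$ with the following property. Let $\cF$ be any family of subsets of $C$, let $b \ge b_0$, and let $m$, $N \in \N$. Then there is a knot diagram $D^*$ with a set of crossings indexed by $C$, whose associated knots $K^*_S$ satisfy:
\begin{enumerate}
\item $K^*_S = K_S$ for every $S \in \cF$;
\item the knots $K^*_S$ with $S \notin \cF$ are hyperbolic and pairwise distinct, and have bridge number $b$, volume at least $cb$, and genus and bridge distance at least $N$;
\item for $S \notin \cF$, the knot $K^*_S$ is a band sum of $K_S$ and an unknot, is S-equivalent to $K_S$, and has the same Vassiliev invariants of order at most $m$ as $K_S$.
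\end{enumerate}
\end{restatable}

Here, a band sum of $K_S$ and an unknot is obtained from the split link $K_S \sqcup U$ by one oriented band move, so there is a ribbon concordance between it and $K_S$. Hence, passing from $K_S$ to $K^*_S$ does not alter the Alexander polynomial, the signature, the 4-ball genus, or the invariants $\tau$ and $s$.

Recall that the \emph{Gordian graph} has a vertex for each knot and an edge for each pair of knots that differ by a crossing change.

\begin{cor}\label{cor:geodesic}
Let $J_0, \dots, J_n$ be a geodesic in the Gordian graph. Then there are geodesics $J_0, J_1^*, \dots, J_{n-1}^*, J_n$ in which each $J_i^*$ is concordant and S-equivalent to $J_i$, and is hyperbolic with arbitrarily large volume and bridge distance.
\end{cor}

\subsection{Related constructions.}
Baader~\cite{Baader} found infinitely many knots between any two knots at Gordian distance two, and later showed that their Vassiliev invariants can be prescribed~\cite{Baader2}. Blair, Campisi, Johnson, Taylor, and Tomova~\cite{BCJTT} proved that every knot has neighbours of arbitrarily high bridge number and bridge distance. This corresponds to $|C| = 1$ in Theorem~\ref{thm:cube}, where they obtain a better range of bridge numbers than we do.

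Kawauchi's imitation theory~\cite{Kawauchi} produces hyperbolic links that share many invariants with a given link. Theorem~\ref{thm:cube} is close to it in spirit, though our method is different. The idea of using a Brunnian pattern to alter only one of the knots $K_S$ comes from work on knot adjacency; see Howards and Luecke~\cite{HL} and Askitas and Kalfagianni~\cite{AK}. In that setting, and allowing generalised crossing changes, Kalfagianni~\cite{Kalfagianni} obtained hyperbolic examples, and Kalfagianni and Lin~\cite{KL} controlled the S-equivalence class.

We place all the knots $K_S$ in bridge position with a common lower tangle, and consider the group of braids that preserve every upper tangle but one. The main point is that this group is big enough to move the lower tangle arbitrarily far from the remaining upper tangle. We can therefore replace the knots $K_S$ one at a time.

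\section{Some background on bridge spheres and distance}\label{sec:background}

\subsection{Curves and laminations.}
Let $\Sigma \subset S^3$ be a sphere with $2b \ge 6$ marked points, bounding balls $W_+$ and $W_-$. Let $\cP$ be its pure mapping class group, which is torsion-free. A \emph{curve} on $\Sigma$ is a simple closed curve that avoids the marked points and has at least two of them on each side, usually taken up to isotopy. Two curves \emph{cross} if their geometric intersection number $i(\cdot\,, \cdot)$ is positive.

We write $\PML$ for the space of projective measured laminations, or equivalently foliations, on a surface. We use the following standard facts; see \cite{FLP, Ivanov}.
\begin{enumerate}
\item[(F1)] Let $\tau_\gamma$ be the Dehn twist about $\gamma$. Then $\tau_\gamma^k \mu \to \gamma$ as $k \to \pm\infty$, uniformly on compact subsets of $\{\mu \in \PML : i(\mu, \gamma) > 0\}$.
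\item[(F2)] A pseudo-Anosov map $f$ has fixed points $\lambda^\pm \in \PML$ such that $f^k \to \lambda^+$ as $k \to \infty$, uniformly on compact subsets of $\PML \setminus \{\lambda^-\}$. Furthermore, $i(\lambda^\pm, \mu) = 0$ only if $\mu = \lambda^\pm$.
\item[(F3)] (Ivanov) An infinite subgroup of $\cP$ that preserves no non-empty system of disjoint curves contains a pseudo-Anosov element.
\end{enumerate}

Let $\wt\Sigma$ be the double cover of $\Sigma$ branched over the marked points. It is a closed surface of genus $b-1$, and each component of the preimage of a curve is essential in it. Pulling back measured foliations gives a continuous map $\mu \mapsto \wt\mu$ from $\PML(\Sigma)$ to $\PML(\wt\Sigma)$. A pseudo-Anosov element of $\cP$ with fixed points $\lambda^\pm$ lifts to a pseudo-Anosov map with fixed points $\wt\lambda^\pm$.

\subsection{Trivial tangles and distance.}
A \emph{trivial tangle} $T$ in $W = W_\pm$ consists of $b$ strands that end at the marked points and cobound disjoint \emph{bridge discs} with arcs in $\Sigma$. These arcs are \emph{shadows}, and together they form a \emph{shadow system}. A \emph{cap} of a strand is a disc neighbourhood in $\Sigma$ of a shadow of that strand. A \emph{compressing disc} for $T$ is a properly embedded disc in $W \setminus T$ bounded by a curve.

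For $g \in \cP$, let $gT$ be the image of $T$ under an extension of $g$ to $W$. It is well defined up to isotopy relative to $\Sigma$, and we identify tangles that are isotopic in this sense. Note that $gT$ pairs the marked points in the same way as $T$.

The \emph{distance} of a Heegaard splitting~\cite{Hempel} is the distance, in the curve graph of the Heegaard surface, between the sets of meridians of its two sides. The double cover of $W$ branched over $T$ is a handlebody $V(T)$ with boundary $\wt\Sigma$, and we write $\cM(T)$ for its set of meridians. For trivial tangles $T \subset W_+$ and $B \subset W_-$, we let
\[
d(T, B)
\]
be the distance of the Heegaard splitting $V(T) \cup V(B)$. Then $d(gT, gB) = d(T, B)$ for every $g \in \cP$.

Bachman and Schleimer~\cite{BS} define a distance $d_{\mathrm{br}}(T, B)$ on $\Sigma$ itself. It is measured in the graph of essential arcs and curves of the punctured sphere, between those that bound a disc, a once-punctured disc, or a boundary-compressing disc in $W_+$ and those that do so in $W_-$. The \emph{bridge distance} of a knot is the supremum of $d_{\mathrm{br}}$ over its minimal bridge spheres. The variant used in \cite{BCJTT}, which allows only curves and compressing discs, is at least as large.

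We will rely on the following results.

\begin{thm}\label{thm:cited}
\leavevmode
\begin{enumerate}
\item \textup{(Bachman--Schleimer \cite[Corollaries~6.1 and~6.2]{BS})} A knot $T \cup B$ has genus at least $(d_{\mathrm{br}}(T,B) - 1)/2$, and is hyperbolic if $d_{\mathrm{br}}(T,B) \ge 3$.
\item \textup{(Scharlemann--Tomova \cite{ST})} If $F$ and $F'$ are Heegaard surfaces of a closed orientable 3-manifold and the distance of $F$ exceeds twice the genus of $F'$, then $F'$ is isotopic to $F$ or to a stabilisation of $F$.
\item \textup{(J\o rgensen--Thurston; see \cite{KR1, KR2})} The Heegaard genus of a finite-volume hyperbolic 3-manifold is at most a universal constant times its volume.
\item \textup{(Scharlemann \cite[Theorem~3.1]{Sch-prox})} If a compact orientable 3-manifold contains a connected, orientable, properly embedded essential surface $Q$, then each of its Heegaard splittings has distance at most $2 - \chi(Q)$.
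\end{enumerate}
\end{thm}

\begin{lem}\label{lem:consequences}
There is a universal constant $c > 0$ such that the following holds. Let $J = T \cup B$ be a knot with $d := d(T,B) \ge \max\{24, 2b\}$. Then $J$ is hyperbolic, and has bridge number $b$, volume at least $cb$, bridge distance at least $d/8$, and genus at least $(d-8)/16$. Moreover, $d$ is determined by the knot type of $J$.
\end{lem}

\begin{proof}
Take a path realising $d_{\mathrm{br}}(T,B)$. Replace each arc in it by an essential boundary component of a regular neighbourhood of the arc and its endpoints. Consecutive curves now meet in at most four points, and the first and last bound discs that meet $T$ and $B$, respectively, at most once. Choose a component of the preimage of each curve in $\wt\Sigma$. This gives a sequence from $\cM(T)$ to $\cM(B)$ whose consecutive terms meet in at most eight points. Curves that meet in $k \ge 1$ points have distance at most $2 + 2\log_2 k$ by \cite[Lemma~2.1]{Hempel}, so $d \le 8\, d_{\mathrm{br}}(T,B)$. Hyperbolicity and the genus bound follow from Theorem~\ref{thm:cited}(1).

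By Theorem~\ref{thm:cited}(2), the surface $\wt\Sigma$ is the unique minimal genus Heegaard surface of the branched double cover of $J$. So $d$ depends only on $J$, the bridge number is $b$, and the bridge distance is at least $d/8$. A Heegaard surface of genus $h$ for the exterior of $J$ lifts to one of genus $2h - 1$ for the branched double cover. Hence $h \ge b/2$, and Theorem~\ref{thm:cited}(3) gives the volume bound.
\end{proof}

\subsection{Increasing the distance.}
For a trivial tangle $T$, set
\[
\Omega(T) := \{\mu \in \PML(\Sigma) : \wt\mu \text{ is not in the closure of } \cM(T) \text{ in } \PML(\wt\Sigma)\}.
\]
This set is open, and $\Omega(gT) = g\,\Omega(T)$. The next lemma is the argument of Kobayashi~\cite{Kobayashi} and Hempel~\cite{Hempel}.

\begin{lem}\label{lem:Kobayashi}
If $f \in \cP$ is pseudo-Anosov, with $\lambda^+ \in \Omega(T)$ and $\lambda^- \in \Omega(B)$, then $d(T, f^k B) \to \infty$ as $k \to \infty$.
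\end{lem}

\begin{proof}
Let $\wt f$ be a lift of $f$. If the claim fails, then for infinitely many $k$ there are paths $x_k^0, \dots, x_k^r$ of a fixed length $r$, with $x_k^0 \in \wt f^k \cM(B)$ and $x_k^r \in \cM(T)$. Pass to a subsequence such that each $x_k^j$ converges to some $x^j \in \PML(\wt\Sigma)$. The closure of $\cM(B)$ is compact and misses $\wt\lambda^-$, so $x^0 = \wt\lambda^+$ by (F2). Since $i(x^j, x^{j+1}) = 0$, (F2) also gives $x^j = \wt\lambda^+$ for every $j$. For $j = r$, this contradicts $\lambda^+ \in \Omega(T)$.
\end{proof}

A curve is \emph{disc-busting} for $T$ if it crosses the boundary of every compressing disc for $T$. The following is a version of Whitehead's cut vertex argument; compare Stallings~\cite{Stallings}.

\begin{lem}\label{lem:busting}
If $\gamma$ is disc-busting for $T$, then $\gamma \in \Omega(T)$.
\end{lem}

\begin{proof}
Choose a shadow system $a_1, \dots, a_b$ that meets $\gamma$ transversely in as few points as possible. The boundary of a cap bounds a compressing disc, so $\gamma$ meets every $a_j$. Cutting $\Sigma$ along the shadows gives a sphere $P$ with $b$ holes.

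Every arc of $\gamma \cap P$ is essential in $P$. Indeed, an outermost inessential arc would either form a bigon with some $a_j$, contrary to minimality, or join the two copies of the point of $\gamma \cap a_j$ nearest to an end of $a_j$. In the second case, $\gamma$ would encircle a single marked point.

We claim that $\gamma$ meets every essential arc $w \subset P$ that has both ends on the same component of $\partial P$. Suppose that it misses $w$. We may assume that the ends of $w$ are distinct interior points $x$, $y$ of $a_j$. Replacing the subarc $[x,y]$ of $a_j$ by $w$ gives another shadow system. To see this, remove neighbourhoods of the other bridge discs from $W$. The $j$th strand is unknotted in the remaining ball, so it is parallel to every arc on the boundary of that ball with the same endpoints. By minimality, $[x,y]$ misses $\gamma$. Hence so does the simple closed curve $w \cup [x,y]$. As $w$ is essential, there is a shadow on each side of this closed curve, and $\gamma$ misses one of the two. This contradiction proves the claim.

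The preimages $\wt a_j$ bound disjoint discs in $V(T)$, and they cut $\wt\Sigma$ into two copies of $P$. By the second paragraph, $\wt\gamma$ is in minimal position with respect to them. Suppose that $\delta_k \in \cM(T)$ converge to $\wt\gamma$, and put each $\delta_k$ in minimal position with respect to the $\wt a_j$. For large $k$, the geodesic representative of $\delta_k$ runs close to the whole geodesic representative of each component of $\wt\gamma$. So each arc of $\wt\gamma$ in a copy of $P$ is properly isotopic to an arc of $\delta_k$ in that copy.

Intersect a disc bounded by $\delta_k$ with the discs bounded by the $\wt a_j$. An outermost arc of intersection on the first disc cuts off an arc $w$ of $\delta_k$ that lies in one copy of $P$ and has both ends on the same boundary component. It is essential by minimal position. It is equal to or disjoint from each arc of $\delta_k$ in this copy, so it can be isotoped off $\wt\gamma$. This contradicts the claim.
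\end{proof}

\section{Changing one knot at a time}\label{sec:one}

\subsection{A common bridge sphere.}
Let $D$ and $C$ be as in Theorem~\ref{thm:cube}, and identify $C$ with $\{1, \dots, n\}$. We introduce one extra crossing, which will control the concordance class. Add a kink to $D$ by a Reidemeister~I move, label its crossing $0$, and put $I := C \cup \{0\}$. For $X \subset I$, let $L_X$ be the oriented link obtained by changing the crossings in $X \cap C$ and, if $0 \in X$, taking the oriented smoothing at $0$. Thus
\begin{equation}\label{eqn:links}
L_S = K_S \quad \text{and} \quad L_{S \cup \{0\}} = K_S \sqcup U \quad \text{for } S \subset C.
\end{equation}
These links agree outside small balls $R_0, \dots, R_n$ around the crossings.

\begin{lem}\label{lem:position}
There is an integer $b_0$ such that, for each $b \ge b_0$, the following can be arranged by an isotopy of $S^3$.
\begin{enumerate}
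\item Each $R_i$ lies in $W_+$, and meets $\Sigma$ in a disc $E_i$ that contains the four points of $L_X \cap \partial R_i$.
\item $L_X = T_X \cup B_0$ for trivial $b$-strand tangles $T_X \subset W_+$ and $B_0 \subset W_-$, where $B_0$ does not depend on $X$.
\item The two strands of $T_X$ in $R_i$ have disjoint caps in $E_i$. There are at least three other strands, which we call \emph{free}, and they have disjoint caps in the complement of the $E_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Regard the $R_i$ as the vertices of a spatial graph in general position with respect to a height function. Pull the vertices and the local maxima upwards along disjoint vertical arcs to a common level, above the rest of the graph. Let $\Sigma$ be a level sphere just below them. Below $\Sigma$ there are only minima, so we see a trivial tangle. The part of the graph above $\Sigma$ lies in disjoint small half-balls, one for each vertex and each maximum, and we enlarge $R_i$ to fill its half-ball. The tangle in $R_i$ has two disjoint bridge discs for every $X$, and their boundaries can be slid off the unmarked disc $\partial R_i \setminus E_i$. Finally, adding a cancelling maximum and minimum to an edge at the start increases both $b$ and the number of free strands by one.
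\end{proof}

Fix such a position. For $g \in \cP$, each link $T_X \cup gB_0$ inherits an orientation from $L_X$. The rest of this section is devoted to the following result.

\begin{prop}\label{prop:one}
Let $S \subset C$, let $B$ be a tangle in the $\cP$-orbit of $B_0$, and let $m$, $\ell \in \N$. Then there is a $g \in \cP$ such that:
\begin{enumerate}
\item $gT_X = T_X$ for every $X \subset I$ other than $S$;
\item the knots $T_S \cup gB$ and $T_S \cup B$ are S-equivalent and have the same Vassiliev invariants of order at most $m$;
\item $d(T_S, gB) \ge \ell$.
\end{enumerate}
\end{prop}

Consider the tangle $T_{I \setminus S}$, which differs from $T_S$ in every ball $R_i$. Let $A_i$, $A_i' \subset E_i$ be disjoint caps of its two strands in $R_i$. We choose the labels so that the strand with cap $A_0$ belongs to the first component of $L_{I \setminus S} = K_{C \setminus S} \sqcup U$. If $X \neq S$, then $T_X$ agrees with $T_{I \setminus S}$ in some $R_i$. Hence
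\begin{equation}\label{eqn:caps}
\text{for each } X \neq S, \text{ there is an } i \in I \text{ such that } A_i \text{ and } A_i' \text{ are caps of } T_X.
\end{equation}

Let $Y$ be the closure of $\Sigma \setminus \bigcup_i A_i$. A \emph{curve of $Y$} is a curve on $\Sigma$ that lies in $Y$ and is not isotopic to any $\partial A_i$. Since $Y$ has at least six marked points, any two curves of $Y$ are crossed by a third. Since each $A_i$ has only two, every curve on $\Sigma$ other than the $\partial A_i$ crosses some curve of $Y$. Let $\cP_Y \le \cP$ consist of the classes that have a representative equal to the identity on $\bigcup_i A_i$. We define $Y'$ and $\cP_{Y'}$ in the same way, using the $A_i'$.

\subsection{Large subgroups.}

\begin{defn}
A normal subgroup of $\cP_Y$ is \emph{large} if it moves some curve of $Y$.
\end{defn}

The next lemma expresses the familiar principle that normal subgroups of mapping class groups are big; compare Long~\cite{Long}.

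\begin{lem}\label{lem:large}
Let $\cN$ and $\cN'$ be large subgroups of $\cP_Y$.
\begin{enumerate}
\item For each curve $\gamma$ of $Y$, there is a sequence $h_k \in \cN$ such that $h_k \mu \to \gamma$ for every $\mu \in \PML(\Sigma)$ with $i(\mu, \gamma) > 0$.
\item The subgroups $[\cN, \cN']$ and $\cN \cap \cN'$ are large.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\cN$ fixes $\gamma$, and let $\delta$ be a curve of $Y$ that crosses $\gamma$. By normality, $\cN$ fixes every $\tau_\delta^k \gamma$, and hence fixes their limit $\delta$. Applying this twice shows that $\cN$ fixes every curve of $Y$, which is false. So $\varphi\gamma \neq \gamma$ for some $\varphi \in \cN$. As $\varphi$ is pure, these two curves partition the marked points in the same way. If they were disjoint, they would cobound an unmarked annulus. Hence $i(\varphi\gamma, \gamma) > 0$.

Put $h_k := \tau_\gamma^k \varphi \tau_\gamma^{-k} \in \cN$. If $i(\mu, \gamma) > 0$, then $\varphi\tau_\gamma^{-k}\mu \to \varphi\gamma$ by (F1). The uniformity in (F1) now gives $h_k\mu \to \gamma$. This proves (1).

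For (2), choose $\psi \in \cN'$ and a curve $\gamma$ of $Y$ with $\psi\gamma \neq \gamma$. Let $h_k \in \cN$ be given by (1), and let $\delta$ be a curve of $Y$ that crosses both $\gamma$ and $\psi^{-1}\gamma$. Then $h_k\psi\delta \to \gamma$, while $\psi h_k \delta \to \psi\gamma$. So $h_k^{-1}\psi^{-1}h_k\psi$ moves $\delta$ for large $k$. Thus $[\cN, \cN']$ is large, and it is contained in $\cN \cap \cN'$.
\end{proof}

Choose a disc $Z \subset \Sigma \setminus \bigcup_i E_i$ that contains the caps of three free strands and no other marked points. Let $\beta \in \cP$ be the element supported in $Z$ that braids these three caps according to the pure 3-braid $(\sigma_1\sigma_2^{-1})^3$. Let $\Theta$ be the intersection of the normal closure of $\beta$ in $\cP$ with the $(m+1)$st term of the lower central series of $\cP$.

\begin{lem}\label{lem:invariants}
Every $g \in \Theta$ satisfies part \textup{(2)} of Proposition~\ref{prop:one}.
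\end{lem}

\begin{proof}
Replacing $B$ by $gB$ inserts a pure braid in a collar of $\Sigma$. The pure braid group on $2b$ strands surjects onto $\cP$, so this braid can be taken in the $(m+1)$st term of its lower central series. By Stanford's theorem~\cite{Stanford}, inserting such a braid preserves all Vassiliev invariants of order at most $m$.

Inserting $(\sigma_1\sigma_2^{-1})^{\pm 3}$ is a delta move. The knot passes through the two marked points of each cap in opposite directions, and conjugating by a pure braid does not affect this. So inserting a conjugate of $\beta^{\pm 1}$ is a delta move on three pairs of oppositely oriented parallel strands. This is the doubled-delta move of Naik and Stanford~\cite{NS}, which preserves the S-equivalence class. The element $g$ is a product of such conjugates.
\end{proof}

We will find the required element in the group
\[
\Gamma := \{g \in \Theta : gT_X = T_X \text{ for every } X \neq S\}.
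\]

\begin{lem}\label{lem:Gamma}
The group $\Gamma$ contains a large subgroup of $\cP_Y$. It also contains a pseudo-Anosov element of $\cP$.
\end{lem}

\begin{proof}
Let $\cN_i$ be the normal subgroup of $\cP_Y$ consisting of the classes that become trivial when the two marked points in $A_i$ are forgotten. It contains the Dehn twist about a curve of $Y$ that encloses $A_i$ and exactly one further marked point, so it is large.

We claim that $gT_X = T_X$ if $g \in \cN_i$ and $A_i$ is a cap of a strand $t$ of $T_X$. Take a collar $\Sigma \times [0,1]$ of $\Sigma = \Sigma \times \{0\}$ in $W_+$ in which the other strands are vertical, and isotope $t$ across its bridge disc into $A_i \times [0, 1/2]$. Represent $g$ by a map that is the identity on $A_i$, and extend it as a product over $\Sigma \times [0,1/2]$. On $\Sigma \times [1/2, 1]$, use an isotopy from $g$ to the identity that fixes the marked points outside $A_i$. Use the identity on the rest of $W_+$. This extension preserves every strand, which proves the claim.

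By \eqref{eqn:caps}, it follows that $\Gamma$ contains
\[
\cN := (\Theta \cap \cP_Y) \cap \cN_0 \cap \dots \cap \cN_n.
\]
The element $\beta$ lies in $\cP_Y$. It moves any curve in $Z$ that encloses exactly two of the three caps, since $\sigma_1\sigma_2^{-1}$ is pseudo-Anosov on the disc with three marked points. So the normal closure of $\beta$ in $\cP_Y$ is large. By Lemma~\ref{lem:large}(2), so is every term of the lower central series of $\cP_Y$. The same lemma now shows that $\Theta \cap \cP_Y$ is large, and then that $\cN$ is large. In the same way, $\Gamma$ contains a large subgroup of $\cP_{Y'}$.

Let $\delta$ be any curve on $\Sigma$. No $\partial A_i$ is isotopic to any $\partial A_j'$, so $\delta$ crosses a curve $\gamma$ of $Y$ or of $Y'$. Lemma~\ref{lem:large}(1), which applies equally to $Y'$, gives $h_k \in \Gamma$ with $h_k\delta \to \gamma$. Then $h_k\delta$ crosses $\delta$ for large $k$. Hence $\Gamma$ preserves no non-empty system of disjoint curves. It is non-trivial and torsion-free, so (F3) applies.
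\end{proof}

\subsection{Finding disc-busting curves.}
By \eqref{eqn:caps}, no curve of $Y$ is disc-busting for $T_X$ when $X \neq S$. The tangles $T_S$ and $B$ behave differently.

\begin{lem}\label{lem:curves}
For each $T \in \{B, T_S\}$, some curve of $Y$ is disc-busting for $T$.
\end{lem}

\begin{proof}
Let $W$ be the ball containing $T$. We choose a strand $t$ of $T$ whose endpoints $p$ and $q$ both lie in $Y$. If $T = T_S$, we take a free strand. If $T = B$, such a strand exists because the discs $A_i$ contain only $2(n+1) < b$ marked points.

Let $G := \pi_1(W \setminus (T \setminus t), p)$. This is a free group, and its abelianisation $H$ has a basis of meridians $x_s$, one for each strand $s \neq t$. Let $H_s \le H$ be spanned by the basis elements other than $x_s$. We identify $[G,G]/[G,[G,G]]$ with $\Lambda^2 H$.

Let $e \subset \operatorname{int} Y$ be an embedded arc from $p$ to $q$ that avoids the other marked points. The boundary $\gamma_e$ of a regular neighbourhood of $e$ is a curve of $Y$, and the loop $e \cup t$ gives an element $[e] \in G$. We claim that, if $\gamma_e$ is not disc-busting, then there is a strand $s \neq t$ such that:
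\begin{enumerate}
\item[(a)] the image of $[e]$ in $H$ lies in $H_s$;
\item[(b)] if $[e] \in [G,G]$, then its image in $\Lambda^2 H$ lies in $\Lambda^2 H_s$.
\end{enumerate}
Indeed, some compressing disc then misses $\gamma_e$. We can take it to miss $e$, since any curve inside the neighbourhood of $e$ is isotopic to $\gamma_e$. The disc cuts $W$ into a ball $W_1$ containing $e \cup t$ and a ball containing some strand $s$. So $[e]$ comes from an element of $G_1 := \pi_1(W_1 \setminus (T \setminus t), p)$. The abelianisation of $G_1$ is freely generated by the meridians of the strands of $T \setminus t$ in $W_1$, so it injects into $H_s$. This gives (a). If $[e] \in [G,G]$, injectivity shows that our element of $G_1$ lies in $[G_1, G_1]$, which gives (b).

Let $\Pi \le G$ consist of the classes of loops in $Y$ based at $p$. Such a loop can be chosen to avoid $q$. Pushing $p$ around it carries $e$ to another embedded arc, and multiplies $[e]$ on the left by the class of the loop or its inverse. Hence, for a fixed arc $e_0$, every element of the coset $\Pi[e_0]$ has the form $[e]$. We will use the fact that a finitely generated free abelian group is not a finite union of cosets of subgroups of infinite index.

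First, let $T = B$. No strand of $B$ has both ends in the same $A_i$. Otherwise, the same would hold for $B_0$, and the strand of $T_{I \setminus S}$ with cap $A_i$ would be the only upper strand in its component of $L_{I \setminus S}$. But this component is $K_{C \setminus S}$, which contains both strands in $R_1$.

Now let $s \neq t$ be a strand of $B$. If $s$ has an endpoint in $Y$, then a small loop around it has non-zero $x_s$-coordinate. Otherwise, $s$ has exactly one endpoint in some $A_i$, and $\partial A_i$ has non-zero $x_s$-coordinate. So no coordinate vanishes identically on the image of $\Pi$ in $H$. We can therefore choose $e$ such that all coordinates of $[e]$ are non-zero. By (a), the curve $\gamma_e$ is disc-busting.

Next, let $T = T_S$. Take $e_0$ to be a shadow of $t$ in $Y$, so that $[e_0] = 1$. Let $\Pi_2 \le \Lambda^2 H$ be the image of $\Pi \cap [G,G]$. We claim that, for each strand $s \neq t$, there is a strand $s' \notin \{s, t\}$ with $x_s \wedge x_{s'} \in \Pi_2$.

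If $s$ has an endpoint in $Y$, let $s'$ be a free strand other than $s$ and $t$. The commutator of loops in $Y$ around endpoints of $s$ and $s'$ then has image $\pm x_s \wedge x_{s'}$.

Otherwise, $s$ lies in some $R_i$ and has both ends in $A_i$. Smoothing a crossing changes the pairing of its four endpoints, so $i \neq 0$. Let $s'$ be the other strand in $R_i$, and view $R_i$ as a round ball in which $s$ and $s'$ form a standard crossing. The curve $\partial A_i$ bounds a disc that separates the strands after this crossing is changed, and this determines it up to isotopy in the four-punctured sphere $\partial R_i$. So it is isotopic to the boundary of a neighbourhood of the arc in the upper hemisphere that lies directly above the understrand. This loop passes once beneath each half of the understrand, in opposite directions, and never beneath the overstrand. In Wirtinger generators, it therefore reads $(x^{\pm 1} y x^{\mp 1})\, y^{-1}$ up to conjugation and inversion, where $x$ and $y$ are meridians of the two strands. Hence $\partial A_i$, joined to $p$ in $Y$, has image $\pm x_s \wedge x_{s'}$. This proves the claim.

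It follows that $\Pi_2 \cap \Lambda^2 H_s$ has infinite index in $\Pi_2$ for every $s$. So we can choose $e$ with $[e] \in [G,G]$ whose image lies in no $\Lambda^2 H_s$. By (b), the curve $\gamma_e$ is disc-busting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By its definition and Lemma~\ref{lem:invariants}, the group $\Gamma$ consists of elements that satisfy (1) and (2). By Lemma~\ref{lem:Gamma}, it contains a large subgroup of $\cP_Y$ and a pseudo-Anosov element $f$. Let $\lambda^\pm$ be the fixed points of $f$. They have positive intersection number with every curve.

By Lemmas~\ref{lem:curves} and~\ref{lem:busting}, each of the open sets $\Omega(T_S)$ and $\Omega(B)$ contains a curve of $Y$. So Lemma~\ref{lem:large}(1) gives $h_+$, $h_- \in \Gamma$ with $h_+\lambda^+ \in \Omega(T_S)$ and $h_-\lambda^- \in \Omega(B)$. Equivalently, $\lambda^+ \in \Omega(h_+^{-1}T_S)$ and $\lambda^- \in \Omega(h_-^{-1}B)$. By Lemma~\ref{lem:Kobayashi},
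\[
d(T_S,\, h_+ f^k h_-^{-1} B) = d(h_+^{-1} T_S,\, f^k h_-^{-1} B) \to \infty.
\]
We take $g := h_+ f^k h_-^{-1} \in \Gamma$ for $k$ large.
\end{proof}

\section{Hyperbolic unknotting sequences}

\subsection{Replacing several knots.}
We first prove the general theorem from the introduction.

\cube*

\begin{proof}
Take $b_0$ and the tangles $T_X$ and $B_0$ from Lemma~\ref{lem:position}. Let $S_1, \dots, S_r$ be the subsets of $C$ that are not in $\cF$. For $j = 1, \dots, r$, apply Proposition~\ref{prop:one} to $S_j$ and $B_{j-1}$ to obtain $g_j$, and put $B_j := g_j B_{j-1}$. We choose the $g_j$ so that the numbers $d_j := d(T_{S_j}, B_j)$ satisfy
\begin{equation}\label{eqn:distances}
\max\{24,\, 2b,\, 16N + 8\} \le d_1 < d_2 < \dots < d_r.
\end{equation}
Put $B^* := B_r$ and $K^*_S := T_S \cup B^*$ for $S \subset C$. These knots are obtained from $K^*_\emptyset$ by crossing changes in the balls $R_1, \dots, R_n$. Moving the balls back to their standard positions and projecting gives the diagram $D^*$.

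If $X \neq S_j$, then $g_j T_X = T_X$. So an extension of $g_j$ to $S^3$ preserves $W_\pm$ and carries $T_X \cup B_{j-1}$ to $T_X \cup B_j$, respecting all orientations. Thus step $j$ changes neither the link nor the distance associated with any $X \neq S_j$. This proves (1). It also shows that $d(T_{S_j}, B^*) = d_j$, so (2) follows from \eqref{eqn:distances} and Lemma~\ref{lem:consequences}.

The knot associated with $S_j$ changes only at step $j$. Hence Proposition~\ref{prop:one}(2) gives the claims about S-equivalence and Vassiliev invariants. Finally, no step changes the link associated with $S \cup \{0\}$, so
\[
T_{S \cup \{0\}} \cup B^* = K_S \sqcup U
\]
by \eqref{eqn:links}. We obtain $K^*_S$ from this split link by undoing the smoothing in $R_0$, which is an oriented band move. This proves (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geodesic}]
By general position, each crossing arc in the sequence can be moved off the balls in which the earlier changes took place. So $J_0$ has a diagram with crossings $C = \{1, \dots, n\}$ such that changing the first $i$ of them gives $J_i$. Apply Theorem~\ref{thm:cube} with $\cF = \{\emptyset, C\}$, and put $J_i^* := K^*_{\{1, \dots, i\}}$.
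\end{proof}

\subsection{Connected sums.}
We now return to composite knots. It remains to compare the crossing arcs with the decomposing spheres, which we do in the branched double cover.

\sums*

\begin{proof}
Start with a minimal unknotting set for $K$, and enlarge it to an unknotting set $C$ of size $n$ by adding kinks. We have $n \ge 2$ by \cite{Sch-prime}. Carry out the proof of Theorem~\ref{thm:cube} with $\cF = \{\emptyset, C\}$ and $b \ge \max\{b_0, N, N/c\}$. Then $D^*$ is a diagram of $K$ in which $C$ is unknotting, and (1) and (2) hold.

Fix $i \in C$, and let $\alpha \subset R_i$ be its crossing arc. Let $M = V(T_\emptyset) \cup V(B^*)$ be the branched double cover of $K$. The preimage of $R_i$ in $M$ is a solid torus whose core $\wt\alpha$ is the preimage of $\alpha$. Let $R$ be a slightly smaller concentric copy of $R_i$, outside which $T_\emptyset$ and $T_{\{i\}}$ agree. Removing the interior of its preimage $\wt R$ from $M$ gives the exterior $M_0$ of $\wt\alpha$.

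The disc $\partial R_i \setminus \operatorname{int} E_i$ lifts to two discs, which cut $V(T_\emptyset)$ into the preimage of $R_i$ and a handlebody. Hence $V(T_\emptyset) \setminus \operatorname{int} \wt R$ is a compression body, and $\wt\Sigma$ is a Heegaard surface for $M_0$. This compression body is also contained in $V(T_{\{i\}})$, so its meridians lie in $\cM(T_{\{i\}})$. As $n \ge 2$, we have $\{i\} \notin \cF$. By \eqref{eqn:distances}, this Heegaard splitting of $M_0$ therefore has distance at least
\[
d(T_{\{i\}}, B^*) \ge 2N.
\]

Suppose that a decomposing sphere meets $\alpha$ transversely in $k$ points. Its preimage is a sphere in $M$ that meets $\wt\alpha$ in at most $2k$ points. This sphere does not bound a ball, since the branched double cover of a non-trivial knot is not $S^3$ by Waldhausen's theorem~\cite{Waldhausen}. Among all spheres in $M$ that are transverse to $\wt\alpha$ and do not bound balls, let $Q$ meet $\wt\alpha$ in the least number $l \le 2k$ of points. We may assume that $Q$ meets $\wt R$ in $l$ meridian discs.

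The surface $Q \cap M_0$ is incompressible. Indeed, a compression would split $Q$ into two spheres that meet $\wt\alpha$ in fewer points, and at least one of them would not bound a ball. It is not boundary parallel, as otherwise $Q$ would lie in a solid torus. So it is essential, and Theorem~\ref{thm:cited}(4) gives
\[
2N \le 2 - \chi(Q \cap M_0) = l \le 2k.
\]
This proves (3).
\end{proof}

\begin{rem}
Theorem~\ref{thm:sums} applies to sums for which the unknotting number is known to be additive, such as $T_{2,3} \# T_{2,3}$. So a minimal unknotting set can be arbitrarily far from respecting the connected sum without saving a single crossing change. Our proof gives no bound on the number of crossings of the diagram, and it would be interesting to know how small this can be.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ABD}
T.~Applebaum, S.~Blackwell, A.~Davies, T.~Edlich, A.~Juh\'asz, M.~Lackenby, N.~Toma\v{s}ev, and D.~Zheng.
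\newblock The unknotting number, hard unknot diagrams, and reinforcement learning.
\newblock arXiv:2409.09032, 2024.

\bibitem{AK}
N.~Askitas and E.~Kalfagianni.
\newblock On knot adjacency.
\newblock {\em Topology Appl.}, 126:63--81, 2002.

\bibitem{Baader}
S.~Baader.
\newblock Note on crossing changes.
\newblock {\em Q. J. Math.}, 57:139--142, 2006.

\bibitem{Baader2}
S.~Baader.
\newblock Gordian distance and Vassiliev invariants.
\newblock arXiv:math/0703786, 2007.

\bibitem{BS}
D.~Bachman and S.~Schleimer.
\newblock Distance and bridge position.
\newblock {\em Pacific J. Math.}, 219:221--235, 2005.

\bibitem{BCJTT}
R.~Blair, M.~Campisi, J.~Johnson, S.~A. Taylor, and M.~Tomova.
\newblock Neighbors of knots in the Gordian graph.
\newblock {\em Amer. Math. Monthly}, 124:4--23, 2017.

\bibitem{BH}
M.~Brittenham and S.~Hermiller.
\newblock Unknotting number is not additive under connected sum.
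\newblock arXiv:2506.24088, 2025.

\bibitem{BH2}
M.~Brittenham and S.~Hermiller.
\newblock Unknotting number and connected sums: The knots $4_1$ and $5_1$.
\newblock arXiv:2601.18757, 2026.

\bibitem{DKT}
A.~Dranowski, Y.~Kabkov, and D.~Tubbenhauer.
\newblock Unknotting number is strictly subadditive for the trefoil.
\newblock arXiv:2611.29233, 2026.

\bibitem{FLP}
A.~Fathi, F.~Laudenbach, and V.~Po\'enaru.
\newblock {\em Travaux de Thurston sur les surfaces}.
\newblock Ast\'erisque 66--67, 1979.

\bibitem{Hempel}
J.~Hempel.
\newblock 3-manifolds as viewed from the curve complex.
\newblock {\em Topology}, 40:631--657, 2001.

\bibitem{HL}
H.~Howards and J.~Luecke.
\newblock Strongly $n$-trivial knots.
\newblock {\em Bull. London Math. Soc.}, 34:431--437, 2002.

\bibitem{Ivanov}
N.~V. Ivanov.
\newblock {\em Subgroups of Teichm\"uller modular groups}.
\newblock Transl. Math. Monogr. 115, Amer. Math. Soc., 1992.

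\bibitem{Kalfagianni}
E.~Kalfagianni.
\newblock Alexander polynomial, finite type invariants and volume of hyperbolic knots.
\newblock arXiv:math/0411384, 2004.

\bibitem{KL}
E.~Kalfagianni and X.-S. Lin.
\newblock Knot adjacency and fibering.
\newblock arXiv:math/0403026, 2004.

\bibitem{Kawauchi}
A.~Kawauchi.
\newblock Almost identical imitations of $(3,1)$-dimensional manifold pairs.
\newblock {\em Osaka J. Math.}, 26:743--758, 1989.

\bibitem{Kobayashi}
T.~Kobayashi.
\newblock Heights of simple loops and pseudo-Anosov homeomorphisms.
\newblock In {\em Braids}, Contemp. Math. 78, pages 327--338. Amer. Math. Soc., 1988.

\bibitem{KR1}
T.~Kobayashi and Y.~Rieck.
\newblock Hyperbolic volume and Heegaard distance.
\newblock arXiv:0803.2751, 2008.

\bibitem{KR2}
T.~Kobayashi and Y.~Rieck.
\newblock A linear bound on the tetrahedral number of manifolds of bounded volume (after J\o rgensen and Thurston).
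\newblock arXiv:1205.2441, 2012.

\bibitem{Long}
D.~D. Long.
\newblock A note on the normal subgroups of mapping class groups.
\newblock {\em Math. Proc. Cambridge Philos. Soc.}, 99:79--87, 1986.

\bibitem{NS}
S.~Naik and T.~Stanford.
\newblock A move on diagrams that generates S-equivalence of knots.
\newblock {\em J. Knot Theory Ramifications}, 12:717--724, 2003.

\bibitem{Sch-prime}
M.~Scharlemann.
\newblock Unknotting number one knots are prime.
\newblock {\em Invent. Math.}, 82:37--55, 1985.

\bibitem{Sch-prox}
M.~Scharlemann.
\newblock Proximity in the curve complex: boundary reduction and bicompressible surfaces.
\newblock {\em Pacific J. Math.}, 228:325--348, 2006.

\bibitem{ST}
M.~Scharlemann and M.~Tomova.
\newblock Alternate Heegaard genus bounds distance.
\newblock {\em Geom. Topol.}, 10:593--617, 2006.

\bibitem{Stallings}
J.~R. Stallings.
\newblock Whitehead graphs on handlebodies.
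\newblock In {\em Geometric group theory down under}, pages 317--330. de Gruyter, 1999.

\bibitem{Stanford}
T.~Stanford.
\newblock Braid commutators and Vassiliev invariants.
\newblock {\em Pacific J. Math.}, 174:269--276, 1996.

\bibitem{Waldhausen}
F.~Waldhausen.
\newblock \"Uber Involutionen der 3-Sph\"are.
\newblock {\em Topology}, 8:81--91, 1969.

\end{thebibliography}

\end{document}
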